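# Knapsack with Sigmoid Utilities: Randomized Approximation to a Fraction of One Jump in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the division of a budget among N tasks with sigmoid utilities, for which Srivastava and Bullo gave a 2-factor approximation algorithm. We obtain an additive guarantee that does not deteriorate as tasks are added. Let J be the largest jump of a task, that is, the utility it gains at its critical allocation. We assume that the utilities can be evaluated, and that their inflection points and a bound on their slopes are known. For every η > 0, a randomized algorithm finds a feasible allocation that, with high probability, is within η of the optimum. Up to logarithmic factors, it uses N(1+J/η)^{5/2} arithmetic operations and N(1+J/η)^{1/2} evaluations. This number of evaluations is optimal up to logarithmic factors. We also show that reaching any fixed fraction of the largest nonconcavity, in place of the largest jump, is NP-hard.

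## I. INTRODUCTION

An operator who inspects many camera feeds must decide how much time to spend on each. In standard models, the probability of a correct decision is a sigmoid function of that time. A glance is nearly worthless, and a long look has diminishing returns. The operator therefore faces a discrete choice of feeds and a continuous choice of durations. Srivastava and Bullo [1], [2] call this the hybrid knapsack problem. Their Theorem 4 in [1] states a factor of optimality 2, with running time O(N²) under a concavity assumption on an auxiliary value function.

A relative guarantee permits a loss proportional to the optimal value OPT, which typically grows with the number of feeds. In this paper we bring the loss down to a small fraction of the utility of one task, in time nearly linear in N.

The problem is NP-hard [3], but the factor 2 is not the best known. Rounding the utilities gives a multiple-choice knapsack problem, which has a fully polynomial approximation scheme [4]. Chan's method for merging monotone step functions [5] yields relative error ε in time Õ(N/ε²), where Õ omits logarithmic factors. For step utilities, that is, for the 0-1 knapsack problem, Chen et al. [6] and Mao [7] reach Õ(N+ε^{-2}). Chen et al. [8] recently obtained Õ(N+ε^{-ρ}), where ρ is an exponent for (min,+)-convolution. Zhou [9] reports the value ρ = 1.834, due to Liu.

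To achieve additive error εJ, these schemes must be run with relative error εJ/OPT. When OPT is of order NJ, the bounds become N³/ε² for sigmoid utilities and (N/ε)^ρ even for step utilities. For general sigmoid utilities, OPT/J is not bounded by any function of N.

Additive guarantees have come from convex optimization. Concave instances can be solved with logarithmic dependence on the accuracy [10]. For nonconcave utilities, Udell and Boyd [11] use concave envelopes to obtain a loss of at most Γ, the largest distance between a utility and its envelope. For sigmoid utilities Γ ≤ J, but their bound has no accuracy parameter.

Our contributions, in the evaluation model of Section IV-A, are as follows.

i) We achieve any additive error η with a randomized algorithm that uses Õ(N(1+J/η)^{5/2}) operations. A deterministic variant has N² in place of N. Both respect the budget exactly, and neither needs the concavity assumption of [1].

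ii) We show that Õ(N(1+J/η)^{1/2}) evaluations suffice, and that Ω(N(J/η)^{1/2}) are necessary when N ≥ 2 and J/η is large.

iii) We show that achieving error θΓ is NP-hard for every fixed θ < 1.

Thus, for error εJ, the cost is Õ(N/ε^{5/2}). The gain in running time arises when OPT is large compared with J. When the two are comparable, the existing schemes have a better exponent of 1/ε.

Several of our ingredients are borrowed. Exchange arguments near a fractional optimum are standard [12]. Random splitting is used to shorten knapsack tables by Bringmann and Cassis [13] and by He and Xu [14]. For subset sum, Kellerer et al. [15] and Bringmann and Nakos [16] prevent errors from accumulating by keeping the two extreme sums in each short interval. Our main device is a planar version of that idea, which keeps a convex chain in each narrow band of utility. Convex point sets also appear in [7], and the square-root rate for thinning a convex function is classical [17].

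Section II collects the tools. Section III locates an optimal allocation near the solution of a penalized problem. Section IV contains the algorithm and the main theorem, Section V the lower bounds, and Section VI some open questions.

## II. PRELIMINARIES

### A. Sigmoid functions and their jumps

We call f : ℝ≥0 → ℝ≥0 *sigmoid* if it is continuously differentiable, nondecreasing, convex on [0, t^inf], and concave on [t^inf, ∞). We allow t^inf = 0. This class contains the sigmoid functions of [1].

Given a weight w ≥ 0 and a budget T > 0, let G(t) = w(f(t) − f(0)). The *critical allocation* s is the least t ∈ [min{t^inf, T}, T] for which t = T or tG′(t) ≤ G(t). The *jump* of the task is G(s).

The name comes from the maximization of G(t) − ct on [0, T]. If both branches are strictly curved, then the maximizer falls from s to zero as c passes a critical rate; compare [1, Section III].

If s < T, then concavity gives

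$$G(t)\ \ge\ G(s)+(t-s)G'(t)\ \ge\ tG'(t)\qquad\text{for all } t\ge s. \tag{1}$$

### B. Selection and sampling

We use two published results.

*Selection* [18]: Given random access to N sorted lists of length K, the K-th largest entry of their union can be found in O(N log(K+1)) time.

*Sampling* [19]: If S is the sum of n numbers drawn uniformly without replacement from a list of numbers in [−b, b], then P(|S − ES| > z) ≤ 2 exp(−z²/(2nb²)).

### C. Thinning a function

**Lemma 1 (Thinning):** Let φ be a convex or concave piecewise linear function with integer breakpoints x₀ < ⋯ < xₙ in [0, D], where D ≥ 1. Suppose its values lie in [β, B], with β > 0. For γ ∈ (0, 1], one can select O(γ^{-1/2} log(2BD/(βγ))) breakpoints, including both ends, whose linear interpolant φ̄ satisfies |φ̄ − φ| ≤ γφ. Each selection takes O(log(n+2)) operations and accesses to φ.

*Proof:* Bisection on the sign of the slope splits φ into at most two monotone parts. We treat them separately and, after a reflection, assume that φ is nondecreasing. Put σ = (γ/2)^{1/2}. Let sᵢ be the slope on [xᵢ₋₁, xᵢ] plus σβ/D. The sᵢ form a monotone sequence in [σβ/D, 2B].

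Start at x₀. From xᵢ, move to the farthest xⱼ such that either j = i+1, or

$$\varphi(x_j)\le(1+\sigma)\varphi(x_i)\quad\text{and}\quad \max\{s_{i+1},s_j\}\le(1+\sigma)\min\{s_{i+1},s_j\}.$$

Bisection finds j. If j = i+1, interpolation is exact. Otherwise, the error on [xᵢ, xⱼ] is at most

$$(x_j-x_i)|s_j-s_{i+1}|\le\sigma(x_j-x_i)\min\{s_{i+1},s_j\}\le\sigma\big(\varphi(x_j)-\varphi(x_i)+\sigma\beta\big)\le\gamma\varphi(x_i).$$

If j < n, then the index j+1 violates one of the two inequalities. Hence, over two consecutive moves, either φ or the shifted slope changes by a factor exceeding 1+σ. Both are monotone, so their ranges give the bound on the number of moves. ∎

If φ is convex, then so is φ̄.

## III. SIGMOID SEQUENCES UNDER A COMMON PENALTY

We first study a discrete problem. Let g : {0, …, K} → ℝ≥0 satisfy g(0) = 0, and write d(k) = g(k) − g(k−1). We call g a *sigmoid sequence* with peak m if d is nonnegative, nondecreasing on {1, …, m}, and nonincreasing on {m, …, K}.

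Let τ be the least k ≥ m such that

$$k=K\quad\text{or}\quad k\,d(k+1)\le g(k). \tag{2}$$

Once (2) holds at some k ≥ m, it holds at all later indices, so bisection finds τ. Put ψ = g(τ)/τ.

The average g(k)/k is nondecreasing up to τ. Before m this follows from the growth of d, and from m on it follows from the failure of (2). After τ, the increments are nonincreasing and at most ψ. Therefore

$$\hat g(k)=\begin{cases}\psi k,&k\le\tau,\\ g(k),&k\ge\tau\end{cases}$$

is concave, dominates g, and equals g on {0} ∪ [τ, K].

Consider sigmoid sequences g₁, …, g_N with known peaks, scaled so that g_ℓ(τ_ℓ) ≤ 1 for all ℓ. Every increment is then at most 1, because d(m) ≤ g(τ). The discrete problem is

$$\text{maximize } V(x)=\sum_{\ell} g_\ell(x_\ell)\quad\text{subject to}\quad \sum_\ell x_\ell\le K,\quad x\in\mathbb Z_{\ge0}^N. \tag{3}$$

**Lemma 2 (Reference allocation):** With O(N log(K+1)) operations and evaluations, one can find λ ∈ [0, 1] and a feasible allocation a such that

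i) a_ℓ ∈ {0} ∪ [τ_ℓ, K], and a_ℓ maximizes both ĝ_ℓ(k) − λk and g_ℓ(k) − λk;

ii) λ(K − Σa_ℓ) ≤ 1.

*Proof:* Let λ be the K-th largest of all increments of the sequences ĝ_ℓ. Let b_ℓ⁻ count the increments of ĝ_ℓ that exceed λ, and let b_ℓ⁺ count those that are at least λ. Both counts lie in {0} ∪ [τ_ℓ, K], and every integer between them maximizes ĝ_ℓ(k) − λk. Moreover, Σb_ℓ⁻ ≤ K ≤ Σb_ℓ⁺.

Starting from b⁻, raise the coordinates toward b⁺ one task at a time, until their sum is K. At most one coordinate ends in (0, τ_ℓ). For that task, λ = ψ_ℓ and b_ℓ⁻ = 0. Reset it to zero, and call the result a. The released resource, multiplied by λ, is at most ψ_ℓτ_ℓ ≤ 1. Finally, g_ℓ ≤ ĝ_ℓ with equality at a_ℓ, which completes i). ∎

Define the *displacement* and the *deficit* of task ℓ by

$$u_\ell(k)=\lambda(k-a_\ell),\qquad r_\ell(k)=g_\ell(a_\ell)-g_\ell(k)+u_\ell(k).$$

Then 0 ≤ r_ℓ ≤ K, and

$$V(x)=V(a)+\sum_\ell u_\ell(x_\ell)-\sum_\ell r_\ell(x_\ell). \tag{4}$$

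A utility may rise far above its jump. The next lemma shows that some optimal allocation nevertheless has bounded displacements.

**Lemma 3 (Proximity):** Problem (3) has an optimal solution x* with

$$0\le\sum_\ell r_\ell(x^*_\ell)\le\sum_\ell u_\ell(x^*_\ell)\le1,\qquad |u_\ell(x^*_\ell)|\le9\ \text{ for all }\ell.$$

*Proof:* The inequalities for the sums hold at every optimum, by (4), V(x*) ≥ V(a), and Lemma 2 ii). Choose an optimum that minimizes Σ|x*_ℓ − a_ℓ|.

We claim that every integer y between a_ℓ and x*_ℓ satisfies

$$\lambda y>2\ \Longrightarrow\ r_\ell(y)\le r_\ell(x^*_\ell). \tag{5}$$

Drop the index ℓ, and define r̂ as r with ĝ in place of g. Then r̂ is convex, is minimized at a, and is at most r. If y ≥ τ, then

$$r(y)=\hat r(y)\le\hat r(x^*)\le r(x^*).$$

It remains to show that y < τ forces λy ≤ 2. If a ≥ τ, then λa ≤ g(a) ≤ ψa, so λy ≤ ψτ ≤ 1. If a = 0, put y′ = min{x*, τ}. Then r(y′) ≤ r(x*) ≤ 1, either trivially or by the preceding display. Thus λy ≤ λy′ = g(y′) + r(y′) ≤ 2. This proves (5).

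Suppose that |u_j(x*_j)| > 9 for some j, so that λ > 0. By (5) and λ ≤ 1, any task can be moved from x*_ℓ to a_ℓ in integer steps of length at most 3/λ, without its deficit ever exceeding r_ℓ(x*_ℓ).

The displacements opposite in sign to that of j have total absolute value greater than 8. Move those tasks toward a, step by step, and stop as soon as the total movement q satisfies λq ≥ 3. Then λq < 6. Now move task j by q toward a_j. Its new position is at least 3/λ away from both x*_j and a_j, so (5) applies to it.

The total resource is unchanged and no deficit has increased. By (4), the new allocation is optimal. It is also closer to a, a contradiction. ∎

## IV. HYBRID KNAPSACK PROBLEM

### A. Problem description

For sigmoid functions f_ℓ, weights w_ℓ ≥ 0, and a budget T > 0, the problem is

$$\text{maximize }\sum_{\ell=1}^N w_\ell f_\ell(t_\ell)\quad\text{subject to}\quad\sum_{\ell=1}^N t_\ell\le T,\quad t\ge0. \tag{6}$$

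Let OPT be its value, let G_ℓ = w_ℓ(f_ℓ − f_ℓ(0)), and let J be the largest jump.

The algorithm receives T, the weights, the inflection points, and a number α > 0 that bounds every G′_ℓ on [0, T]. It also receives a tolerance η > 0 and a failure probability ξ ∈ (0, 1). It need not know J. Evaluating some f_ℓ at a point has unit cost, as do arithmetic operations, comparisons, and rounding of real numbers. From now on, Õ omits a fixed power of log(N(2+αT/η)/ξ).

**Lemma 4 (Discretization):** Let K = ⌈2NαT/η⌉, h = T/K, and g_ℓ(k) = G_ℓ(kh). Each g_ℓ is a sigmoid sequence, a peak can be found with O(1) evaluations, and for this peak g_ℓ(τ_ℓ) ≤ J + η. Restricting (6) to multiples of h loses at most η/2.

*Proof:* Rounding an allocation down loses at most Nαh ≤ η/2.

Fix a task, and let i = max{1, ⌈min{t^inf, T}/h⌉}. The increments with indices below i are nondecreasing, and those with indices above i are nonincreasing. If both neighbors of i exist, then d(i) ≥ min{d(i−1), d(i+1)}, because G′ attains its minimum over [(i−1)h, ih] at an endpoint. Hence a maximizer m of d among the available indices i−1, i, i+1 is a peak.

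Let s be the critical allocation, and put k = min{K, ⌊s/h⌋+2}. Then k ≥ m. If k < K, concavity and (1) give k d(k+1) ≤ khG′(kh) ≤ g(k). In either case τ ≤ k, so g(τ) ≤ G(s) + 2αh ≤ J + η. ∎

Put Δ = max{η, max_ℓ g_ℓ(τ_ℓ)}, and divide all g_ℓ by Δ. It now suffices to solve (3) with additive error

$$\varepsilon=\frac{\eta}{2\Delta},\qquad\text{where}\quad 2\le\frac1\varepsilon\le2\Big(1+\frac J\eta\Big). \tag{7}$$

### B. Approximate solution

Take λ and a from Lemma 2, and let φ_ℓ = r_ℓ + 1/N. Interpolated linearly, φ_ℓ is concave on [0, m_ℓ] and convex on [m_ℓ, K]. Its values lie in [1/N, K+1].

*Records.* A record for a set A of tasks is a point (X, c) together with a *witness*. The witness is an allocation x_ℓ ∈ {0, …, K}, ℓ ∈ A, with Σx_ℓ = X and Σφ_ℓ(x_ℓ) ≤ c. The *level* of any point of the plane is

$$p_A(X,c)=\lambda\Big(X-\sum_{\ell\in A}a_\ell\Big)-c.$$

Records for disjoint sets add to a record for their union, and their levels add. By (4), a record for all the tasks has a witness x with

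$$V(x)\ge V(a)+1+p_{\{1,\dots,N\}}(X,c). \tag{8}$$

*Chains.* A chain is a convex piecewise linear function c = C(X) whose listed vertices are records. An *edge* is a pair of consecutive vertices. A single record counts as a chain with one edge of length zero.

For chains C and C′ on disjoint sets of tasks, define

$$(C\,\square\,C')(X)=\min\{C(Y)+C'(Y'):Y+Y'=X\},$$

where Y and Y′ range over the real domains of the chains. To construct its graph, start at the sum of the two leftmost vertices and append the edges of both chains in order of slope. We retain every intermediate vertex, even between edges of equal slope. Each vertex is then a sum of two records, and each edge is a translate of an edge of C or C′. In particular, the largest change of level along an edge does not grow under this operation.

*The tree.* Place the tasks at the leaves of a binary tree obtained by repeated halving, and identify each node with its set of tasks. Leaves have height 0, and the root has height H = ⌈log₂N⌉. Set

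$$\gamma=\frac{\varepsilon}{8(H+4)},\qquad\delta=\frac{\varepsilon}{2(H+1)},\qquad W_A=4+9\sqrt{2|A|\ln(4N/\xi)}.$$

Then

$$(1+\gamma)^{H+4}\le e^{\varepsilon/8}\le1+\varepsilon/4\le 9/8. \tag{9}$$

Node A has one *bucket* for each integer k with |k|δ ≤ W_A. Records sent to any other index are discarded.

*The leaves.* Apply Lemma 1 to both branches of φ_ℓ, and divide the interpolant by 1−γ. Since 1/(1−γ) ≤ (1+γ)², the resulting function Φ_ℓ satisfies

$$\varphi_\ell\le\Phi_\ell\le(1+\gamma)^3\varphi_\ell. \tag{10}$$

Thus (X, Φ_ℓ(X)) is a record for every integer X ∈ [0, K].

**Algorithm 1** Hybrid knapsack problem: additive approximation

1. Discretize and scale the utilities. Compute λ, a, and the functions Φ_ℓ.
2. Assign the tasks to the leaves in uniformly random order.
3. For each node A, from the leaves upward:
   - (a) If A = {ℓ}, consider each linear piece of Φ_ℓ and each bucket k. The integers X on this piece whose records have level in [kδ, (k+1)δ] form an interval. If it is nonempty, send its two end records to bucket k.
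   - (b) Otherwise, form C □ C′ for every pair of chains, one from each child. For each edge, let p be the smaller of its endpoint levels, and send both endpoints to bucket ⌊p/δ⌋.
   - (c) Take the lower convex hull of each nonempty bucket and thin it by Lemma 1 with parameter γ. The results are the chains of A.
4. Among the vertices at the root with X ≤ K, choose one of highest level and recover its witness x. If there is none, set x = a.
5. Return t = hx.

For the analysis, fix x* as in Lemma 3. It does not depend on the random order. Write X_A, U_A, and R_A for the sums over A of x*_ℓ, u_ℓ(x*_ℓ), and φ_ℓ(x*_ℓ), respectively. Note that R_A ≤ 2.

**Lemma 5 (Tracking the optimum):** Let A be a node of height i.

i) Every record in bucket k has level in [kδ, (k+i+1)δ].

ii) If |U_B| ≤ W_B − 3 for every node B, then A has a chain C whose domain contains X_A and for which C(X_A) ≤ (1+γ)^{i+4}R_A.

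*Proof:* We use induction on i. Statement i) holds at the leaves by construction. At an internal node, the level varies by at most iδ on each chain of either child. Hence it varies by at most iδ along each edge of C □ C′. An edge sent to bucket k has its smaller endpoint level in [kδ, (k+1)δ), which proves i).

For ii), we first exhibit two records that are sent to a common index k and whose segment contains a point (X_A, c) with

$$0\le c\le(1+\gamma)^{i+3}R_A. \tag{11}$$

At a leaf, take c = Φ_ℓ(x*_ℓ), let k = ⌊p_A(X_A, c)/δ⌋, and take the two end records described in step 3(a). Then (11) follows from (10).

At an internal node with children B and B′, take the chains C and C′ supplied by induction. We have

$$(C\,\square\,C')(X_A)\le C(X_B)+C'(X_{B'})\le(1+\gamma)^{i+3}R_A.$$

We use an edge of C □ C′ whose domain contains X_A.

Next we check that bucket k exists. By (9) and (11), c ≤ 9/4. The level is affine, so the level U_A − c of our point lies between the two endpoint levels. It therefore lies in [kδ, (k+i+1)δ]. Since (i+1)δ ≤ 1/4, we get |k|δ ≤ |U_A| + 3 ≤ W_A.

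The lower hull of bucket k is thus defined at X_A, and its value there is at most c. Thinning preserves its domain and multiplies this value by at most 1+γ. ∎

**Theorem 6 (Additive approximation):** In the model of Section IV-A, for all sigmoid utilities and every η > 0, Algorithm 1 has these properties.

i) Its output is always feasible for (6). With probability at least 1−ξ, the value is at least OPT − η.

ii) It performs Õ(N(1+J/η)^{5/2}) operations.

iii) It evaluates the utilities Õ(N(1+J/η)^{1/2}) times.

iv) With any fixed order of the tasks and W_A = 9|A| + 3, it is deterministic and always achieves value at least OPT − η. It then performs Õ(N²(1+J/η)^{5/2}) operations, and iii) still holds.

*Proof:* Step 4 ensures feasibility. Each node A is a uniformly random set of its size. By Lemma 3, U_A is a sample sum of numbers in [−9, 9], and its mean lies in [0, 1]. The sampling bound gives

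$$\mathbb P\big(|U_A|>W_A-3\big)\le\frac{\xi}{2N}.$$

There are fewer than 2N nodes, so the hypothesis of Lemma 5 ii) holds with probability at least 1−ξ.

Assume that it holds. Let A be the root, and let C be the chain given by Lemma 5 ii). By (9) and R_A ≤ 2, the point (X_A, C(X_A)) has level at least U_A − R_A − ε/2. By Lemma 5 i), the level varies by at most (H+1)δ = ε/2 on C. The leftmost vertex of C therefore has resource at most X_A ≤ K and level at least U_A − R_A − ε. By (8) and (4), the allocation chosen in step 4 satisfies

$$V(x)\ge V(a)+1+U_A-R_A-\varepsilon=V(x^*)-\varepsilon.$$

In the original units, the loss is at most εΔ + η/2 = η. This proves i).

Only step 1 evaluates the utilities. Lemmas 1, 2, and 4 bound its cost by Õ(Nε^{-1/2}). With (7), this proves iii).

Every record is a sum of at most N leaf records. It therefore has X ∈ [0, NK] and c ∈ [1/N, 2N(K+1)]. By Lemma 1, every chain has Õ(ε^{-1/2}) vertices. Node A and its children each have O(W_A/δ) chains. Generating the records at A, sorting them, and computing and thinning the hulls thus takes

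$$\widetilde O\big((W_A/\delta)^2\,\varepsilon^{-1/2}\big)=\widetilde O\big(W_A^2\,\varepsilon^{-5/2}\big) \tag{12}$$

operations. This bound also covers a leaf. Witnesses are stored through pointers to the two summands, so the final one is recovered in O(N) operations. Since W_A² = Õ(|A|) and Σ_A|A| ≤ N(H+1), statement ii) follows.

For iv), Lemma 3 gives |U_A| ≤ 9|A| in every order, so Lemma 5 ii) always applies. The running time follows from (12) and Σ_A|A|² = O(N²). ∎

**Corollary 7 (Relative error and concave utilities):** Work in the same model, and let ζ ∈ (0, 1) and M = max_ℓ w_ℓf_ℓ(T) > 0. With η = ζM, Algorithm 1 uses Õ(Nζ^{-5/2}) operations. With probability at least 1−ξ, its value is at least

$$\mathrm{OPT}-\zeta M\ \ge\ (1-\zeta)\,\mathrm{OPT}.$$

If all inflection points are zero, it uses Õ(N) operations for every η.

*Proof:* We have J ≤ M ≤ OPT. In the concave case J = 0. ∎

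**Example 8 (Pew's model):** Let f_ℓ(t) = 1/(1+exp(b_ℓ − c_ℓt)), with c_ℓ > 0 and unit weights. The objective is the expected number of correct decisions. The inflection points are max{0, b_ℓ/c_ℓ}, we may take α = max_ℓ c_ℓ/4, and J ≤ 1. If αT is polynomial in N, then N(log N)^{O(1)} operations give, with probability at least 1 − 1/N, a schedule within 0.01 expected correct decisions of the optimum. If OPT is of order N, a fixed relative guarantee permits a loss of order N.

## V. LIMITS OF ADDITIVE APPROXIMATION

### A. Number of evaluations

We show that Theorem 6 iii) is tight up to logarithmic factors.

**Theorem 9 (Evaluation lower bound):** Let N ≥ 2 and 0 < η ≤ 10^{-4}. Suppose that a randomized algorithm makes at most q evaluations. Suppose also that, on every instance with T = 1, J = 2, and α = 3, it returns a feasible allocation of value at least OPT − η with probability at least 2/3. Then

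$$q\ge\frac{N-1}{2}\Big\lfloor\frac1{16\sqrt\eta}\Big\rfloor.$$

This holds even if each evaluation also returns the derivative.

*Proof:* Use unit weights. On [0, 1], set f₁(t) = 3t − t² and f_ℓ(t) = t + t² for ℓ ≥ 2. Continue each function beyond 1 with derivative f′_ℓ(1)e^{1−t}. The inflection points are 0 for the first task and 1 for the others, and J = 2.

For a feasible allocation, put S = Σ_{ℓ≥2}t_ℓ. Its value is at most

$$f_1(1-S)+S+\sum_{\ell\ge2}t_\ell^2=2-S^2+\sum_{\ell\ge2}t_\ell^2\le2.$$

The value equals 2 whenever task 1 and one other task share the whole budget.

Let n = ⌊1/(16√η)⌋ ≥ 6 and ω = 1/(2n). Take n disjoint open intervals of length ω in (1/2, 1). For each task ℓ ≥ 2 and each such interval (z, z+ω), form a new instance by adding to f_ℓ, on that interval, the function

$$\tfrac12\,\omega^2y^2(1-y)^2,\qquad y=(t-z)/\omega.$$

The added function and its derivative vanish at both ends, and its second derivative is at least −1/2. Thus f_ℓ remains sigmoid, with the same inflection point, jump, and slope bound.

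The new optimum is at least 2 + ω²/32 ≥ 2 + 2η. A successful output must therefore place t_ℓ in the modified interval. A feasible allocation does this for at most one of the L = (N−1)n new instances, since at most one of its coordinates exceeds 1/2.

Fix the random choices of the algorithm, and run it on the unmodified instance. Its evaluations distinguish at most q of the new instances from this one. On all the others it gives the same output, so it succeeds on at most q+1 new instances. Averaging over the random choices gives q+1 ≥ 2L/3. Since L ≥ 6, we obtain q ≥ L/2. ∎

### B. Nonconcavity in place of the jump

Let Γ be the largest vertical distance, on [0, T], between any G_ℓ and its concave envelope. Error Γ is attainable [11]. One might hope to replace J by Γ in Theorem 6, but the next result is an obstacle to any such polynomial-time algorithm.

**Theorem 10 (Hardness below the nonconcavity):** For every fixed θ ∈ (0, 1), it is NP-hard to find a feasible allocation for (6) of value at least OPT − θΓ. This holds for piecewise quadratic sigmoid functions with rational coefficients and breakpoints.

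*Proof:* We may assume that θ is rational. Take a subset sum instance with positive integers n₁, …, n_N ≤ T and target T. After scaling, assume n_ℓ ≥ 4.

Let P_ℓ be the continuous function with P_ℓ(0) = 0 and slopes 0, 1, 2, 0 on the intervals [0, 1], [1, n_ℓ−1], [n_ℓ−1, n_ℓ], [n_ℓ, ∞), respectively. Then P_ℓ(n_ℓ) = n_ℓ, and

$$t-P_\ell(t)\ge\min\{1,\ \operatorname{dist}(t,\{0,n_\ell\})\}. \tag{13}$$

The concave envelope of P_ℓ is min{t, n_ℓ}, at largest distance 1.

Let ζ = (1−θ)/(2N+3). Replace each discontinuity of the slope by a linear transition over a centered interval of length ζ. This gives a piecewise quadratic sigmoid function f_ℓ with |f_ℓ − P_ℓ| ≤ ζ. With unit weights, Γ ≤ 1 + 2ζ.

If some subset sums to T, then OPT ≥ T − Nζ. An allocation of the stated quality then satisfies

$$\sum_\ell P_\ell(t_\ell)\ge T-2N\zeta-\theta(1+2\zeta)>T-1.$$

Conversely, any feasible allocation with ΣP_ℓ(t_ℓ) > T − 1 satisfies

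$$\Big(T-\sum_\ell t_\ell\Big)+\sum_\ell\big(t_\ell-P_\ell(t_\ell)\big)<1.$$

All these terms are nonnegative. By (13), rounding each t_ℓ to the nearer of 0 and n_ℓ gives a subset sum at distance less than 1 from T. That sum is an integer, so it equals T. Comparing ΣP_ℓ(t_ℓ) with T − 1 therefore decides the subset sum instance. ∎

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

Srivastava and Bullo identified the jump at the critical penalty rate as the source of the combinatorial behavior of sigmoid utilities. We have shown that its size also controls the cost of approximation. Given the inflection points and a slope bound, our randomized algorithm is nearly linear in N and polynomial in J/η, and the remaining scales enter only through logarithms. Its number of evaluations is optimal up to logarithmic factors.

We do not know whether the exponent 5/2 in the operation count is best possible, or whether a deterministic algorithm can match that count. It would also be useful to find comparable additive guarantees when the tasks are shared among several operators.
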